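# Time Series Clustering on Fine Grids

Claude

*Autonomous unpublished manuscript*

## The limit of the flattened cluster tree as the number of time points grows

# Abstract

Economic data arrive at ever higher frequency. One way to cluster such series is to evaluate each at $d$ time points and run DBSCAN on the resulting vectors. For fixed $d$, this consistently estimates the cluster tree of their density. We ask what that tree tends to as $d\to\infty$.

For mixtures of multivariate diffusions we compute the limit. The levels at which classes join are given by a minimax formula in the volatilities, in which the drifts do not appear. Two classes can stay apart only if volatility varies by a factor of at least $\mathrm e$ within one of them, and this constant is sharp. For Gaussian noise, and many non-Gaussian reweightings of it, the threshold is a Mahalanobis distance of 2 per coordinate. For Lipschitz curves there need be no limit at all.

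# 1. Introduction and Motivation

Suppose that we hold the accounts of many firms over time and want to group the firms. Waltz (2024) proposes to evaluate every $s$-variate series at the times $1/d,2/d,\dots,1$, to flatten the values into a vector in $\mathbb R^{sd}$, and to apply DBSCAN (Ester *et al.*, 1996). For fixed $d$, the target is the cluster tree of the flattened density.

The grid, however, is chosen by the researcher. Waltz suggests that a finer grid classifies the curves more accurately, that the number of clusters converges to the true one, and that the price is a larger sample. This is plausible, since distances on the grid converge to distances between curves. But density clusters depend on volumes as well as distances, and volumes change with every added coordinate. So what do the clusters converge to, if data are unlimited and the grid is refined?

This paper makes three contributions.

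1. We find the limit for finite mixtures of uniformly elliptic diffusions (Theorem 5.2.1). Classes with the same volatility function always merge, however different their drifts. So do classes with constant volatilities, however different these are.
2. We find the limit for classes built on an arbitrary Gaussian process, smooth or rough (Theorem 5.3.1). Under Brownian noise of volatility $\sigma$, a structural break of size $J$ keeps two univariate classes apart if $|J|>2\sigma$ and fails to if $|J|<2\sigma$.
3. We show that Lipschitz curves may have no limit. Two log-concave classes can be separated on fine even grids and merged on fine odd ones (Theorem 5.4.1). In general, any sequence of cluster counts can occur (Theorem 5.4.2).

Section 2 discusses earlier work. Sections 3 and 4 give the definitions and models, and Section 5 the results. Section 6 turns to the choice of $d$, and Section 7 concludes. All proofs are collected at the end.

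# 2. Review of relevant literature

## 2.1 Density clustering of vectors and of curves

Consistent estimation of the cluster tree of Hartigan (1981) is well understood for a fixed density on a fixed Euclidean space. See Chaudhuri *et al.* (2014) and, for DBSCAN, Sriperumbudur and Steinwart (2012), Jiang (2017) and Wang *et al.* (2019). We describe trees through the merge heights of Eldridge *et al.* (2015).

Random curves generally have no density. Delaigle and Hall (2010) construct a surrogate from principal component scores, and Ciollaro *et al.* (2016) cluster by the modes of a smoothed pseudo-density. The closest results on grid refinement concern most probable paths. Dutra *et al.* (2014) identify the limits of the modes of discretised diffusions, and Ayanbayev *et al.* (2022) study the convergence of Onsager–Machlup functionals and their minimisers. These results describe the top of the tree. We know of no earlier limit theorem for the levels at which the observed series lie.

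## 2.2 Densities in high dimension

Several of our ingredients are known.

- The log-density of a high-dimensional log-concave vector concentrates, and for Gaussians it does so far below the mode (Bobkov & Madiman, 2011).
- Dasgupta (1999) notes that spherical Gaussians barely overlap once their distance per coordinate reaches 2. This is the threshold of Theorem 5.3.1 in its simplest case.
- Ray and Lindsay (2005) reduce the topography of a mixture of two Gaussians to a curve, as we do in Remark 6.0.1.
- Our paths between diffusion trajectories use thin moving transition layers, a standard device in the theory of phase transitions (Modica, 1987).
- Le Lan and Dinh (2021) observe that a change of coordinates can rewrite a density almost arbitrarily. Theorem 5.4.2 achieves a similar effect by adding coordinates.

# 3. Preliminaries

## 3.1 Notation

We write $D=sd$, $\|\cdot\|$ for the Euclidean norm, $v_D$ for the volume of the unit ball, and $a_+=\max(a,0)$. Limits and the symbols $O_P,o_P$ refer to $d\to\infty$, and may be taken along any subsequence. The letter $A$ denotes constants that do not depend on $d$ and may change from line to line.

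For a symmetric array $(b_{cc'})$ indexed by classes, its *single linkage closure* is
$$b^*_{cc'}=\min_{c=c_0,c_1,\dots,c_l=c'}\ \max_{1\le i\le l} b_{c_{i-1}c_i},$$
where $l\ge1$ and repetitions are allowed.

## 3.2 Density clusters and DBSCAN

For a continuous density $p$, the $\lambda$-clusters are the connected components of $L(\lambda)=\{p\ge\lambda\}$.

**Definition 3.2.1.** *The* merge height *$M(x,y)$ is the supremum of the levels $\lambda$ at which $x$ and $y$ lie in the same $\lambda$-cluster. The* depth *of the valley between them is*
$$G(x,y)=\log\frac{\min\{p(x),p(y)\}}{M(x,y)}\ \ge 0.$$

Thus $G$ is the length of the range of log-levels at which the tree tells $x$ from $y$.

DBSCAN calls a sample point a core point if at least $k$ sample points lie within distance $\delta$ of it. Its clusters are the components obtained by linking core points at distance at most $\delta$. With $k=\lambda n\delta^Dv_D$, it targets the $\lambda$-clusters.

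## 3.3 Intuition

A typical series is noisy in every coordinate, and its log-density lies about $D/2$ below that of its smoothed version. Smoothing therefore buys a large budget, which can be spent on crossing valleys. Only valleys whose depth is of order $d$ can survive.

A drift creates no such valleys. Volatility can, because each time step spent in a calm region raises the log-density by a fixed amount. The cheapest way to look like two classes at once is then to divide one's time between several regions. This leads to a minimax formula.

# 4. Setup

A random curve $f:[0,1]\to\mathbb R^s$ belongs to class $c\in\{1,\dots,C\}$ with probability $\pi_c>0$. Its flattening is $(f(1/d),\dots,f(1))\in\mathbb R^D$. This vector has a continuous density $p_c$ within class $c$, and density $p=\sum_c\pi_cp_c$ overall. We suppress the dependence on $d$, and assume that the grid values are observed exactly.

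Fix classes $c,c'$, possibly equal. Let $f,g$ be independent curves from these classes, with flattenings $X,Y$. Write $M=M(X,Y)$ and $G=G(X,Y)$, and put
$$\mathrm{Sep}_d=\sup_{\lambda>0}\ \mathbb P(X\text{ and }Y\text{ lie in two different }\lambda\text{-clusters}).$$
The classes *stay apart* if $\mathrm{Sep}_d\to1$. They *merge* if $G=O_P(1)$ and $\mathrm{Sep}_d\to0$. If all pairs merge, including those with $c=c'$, then the probability of the second largest cluster tends to zero uniformly over levels.

We study two models.

**Model D (diffusions).** In class $c$,
$$df(t)=b_c(f(t))\,dt+\sigma_c(f(t))\,dW(t),$$
where $W$ is a Brownian motion in $\mathbb R^s$. The coefficients are bounded and Lipschitz, and $a_c=\sigma_c\sigma_c^T$ is uniformly elliptic. The starting point is independent of $W$ and has a bounded, positive, continuous density, which may depend on $c$.

**Model G (reweighted Gaussian noise).** Let $\gamma$ be a centred Gaussian measure on a separable Banach space $\mathbb B$ of curves, on which evaluations are continuous. Assume that the flattened covariance $\Sigma_d$ is invertible, and write $|v|_d^2=v^T\Sigma_d^{-1}v$. Let $S_dv\in\mathbb B$ be the conditional mean of the curve under $\gamma$, given that its flattening is $v$.

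In class $c$ we have $f=\mu_c+Z$. Here $\mu_c$ is any deterministic curve, which we identify with its flattening. The noise $Z$ has density $\rho_c=\chi e^{\psi_c}$ with respect to $\gamma$, where $\psi_c$ is continuous and
$$|\psi_c(z)|\le A(1+\|z\|_{\mathbb B}^\kappa)\quad\text{for some }0<\kappa<2.$$
The cutoff is either $\chi\equiv1$ or $\chi(z)=(1-\|z\|_{\mathbb B}/R)_+$. In the second case we require $\limsup_d\|S_d(\mu_i-\mu_j)\|_{\mathbb B}<2R$ for all classes $i,j$.

The weights $e^{\psi_c}$ allow many modes and deep valleys within a class. The cutoff allows bounded, uniformly Lipschitz curves, as assumed by Waltz (2024).

# 5. Results

## 5.1 Where classes touch

Define
$$\Theta_{cc'}=\inf_x\max\{-\log p_c(x),-\log p_{c'}(x)\}.$$
Call class $c$ *spread* if $\sup_t\mathbb P(|\log p_c(X)-t|\le B)\to0$ for every $B$. We will see that all classes in both models are spread.

**Lemma 5.1.1.**

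1. *$\log p(X)=\log p_c(X)+O_P(1)$.*
2. *$-\log M\ge\Theta^*_{cc'}-O_P(1)$.*
3. *If both classes are spread, then for every $r\ge1$,*
$$\limsup_d\ \sup_\lambda\mathbb P\big(\min\{p(X),p(Y)\}\ge\lambda,\ M\le r\lambda\big)\le\lim_{B\to\infty}\limsup_d\mathbb P(G>B).$$
*The right side also bounds $\limsup_d\mathrm{Sep}_d$.*

## 5.2 The limit for diffusions

Let $V_c=\frac12\log\det a_c$ be the log-volatility of class $c$, and define
$$\beta_{cc'}=\max_{0\le\theta\le1}\ \inf_{z\in\mathbb R^s}\big\{\theta V_c(z)+(1-\theta)V_{c'}(z)\big\},$$
$$\mathcal E=\frac s2+\max\Big\{\int_0^1V_c(f(t))\,dt,\ \int_0^1V_{c'}(g(t))\,dt\Big\}.$$

**Theorem 5.2.1.** *In Model D,*
$$\frac{G}{d}\to(\beta^*_{cc'}-\mathcal E)_+\quad\text{in probability},$$
*and*
$$\mathbb P(\mathcal E<\beta^*_{cc'})\le\liminf_d\mathrm{Sep}_d\le\limsup_d\mathrm{Sep}_d\le\mathbb P(\mathcal E\le\beta^*_{cc'}).$$
*If $\mathcal E>\beta^*_{cc'}$ almost surely, the classes merge.*

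The limiting tree is thus the single linkage tree of $\beta$, with one branch for each class. The drift affects only how far down its branch a series sits.

Write $\bar\sigma_c=|\det\sigma_c|^{1/s}$ for the geometric mean volatility.

**Corollary 5.2.1.** *Whatever their drifts and starting distributions, classes $c$ and $c'$ merge if either*

1. *$\bar\sigma_c=\bar\sigma_{c'}$ as functions, or*
2. *$\sup\bar\sigma_i/\inf\bar\sigma_i<\mathrm e$ for $i=c$ and for $i=c'$.*

*The constant is sharp. For every $r>\mathrm e$ and $\alpha>0$, there is a two-class model in which both ratios equal $r$ and $\liminf_d\mathrm{Sep}_d\ge1-\alpha$.*

Case 1 includes $c=c'$. A single diffusion therefore has at most one cluster of non-vanishing probability, even if its paths are trapped in distant wells.

## 5.3 The limit for Gaussian noise

Let $\Delta_{cc'}=|\mu_c-\mu_{c'}|_d/\sqrt D$ be the Mahalanobis distance per coordinate, and write $\Delta^*=\Delta^*_{cc'}$.

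**Theorem 5.3.1.** *In Model G,*
$$\frac GD=\frac{(\Delta^{*2}-4)_+}{8}+o_P(1+\Delta^{*2}).$$
*The classes merge if $\limsup_d\Delta^*<2$, and stay apart if $\liminf_d\Delta^*>2$.*

The weights $e^{\psi_c}$ have disappeared from the answer. So has every difference of means that lies in the Cameron–Martin space $\mathcal H$ of $\gamma$, since then $\Delta_{cc'}\le\|\mu_c-\mu_{c'}\|_{\mathcal H}/\sqrt D$.

**Corollary 5.3.1.** *Take two classes, let $\gamma$ be the law of $\sigma W$, and let $\chi\equiv1$. Suppose that $\mu_1-\mu_2$ starts at zero, is right-continuous, and is Lipschitz between finitely many jumps $J_1,\dots,J_m$. The classes stay apart if $\sum_i\|J_i\|^2>4s\sigma^2$, and merge if $\sum_i\|J_i\|^2<4s\sigma^2$.*

Any non-zero jump makes these classes mutually singular. Below the threshold, a single curve reveals its class with certainty, yet the cluster tree does not separate the classes.

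## 5.4 Lipschitz curves need not have a limit

Now take $s=1$ and a smooth trend with a break in its slope. Let $\gamma$ be the law of $\sigma\int_0^tW(u)\,du$ on $\mathbb B=\{z\in C^1:z(0)=z'(0)=0\}$, normed by $\sup|z'|$. Take two classes with
$$\mu_1=0,\qquad\mu_2(t)=J(t-\tfrac12)_+,\qquad J=2\sigma.$$
Let the $\psi_c$ be constant, and use the cutoff with $R=4J$.

**Theorem 5.4.1.** *This is an instance of Model G. Its curves are uniformly bounded and uniformly Lipschitz. For every $d$, both class densities are Lipschitz, compactly supported and log-concave. The classes stay apart along even $d$ and merge along odd $d$.*

After an affine rescaling into $[0,1]$, the example meets the regularity and unimodality assumptions of Waltz (2024). Without unimodality, even the number of branches is unconstrained.

**Theorem 5.4.2.** *Let $C_1,C_2,\dots$ be any positive integers and let $0<\varepsilon<1$. There is a random 1-Lipschitz curve $f:[0,1]\to[0,1]$ with the following property for every $j\ge1$. Its flattened density for $d=2^j$ is Lipschitz and has at most $C_j$ clusters at each level. At some level it has exactly $C_j$ clusters, each of probability at least $(1-\varepsilon)/C_j$.*

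## 5.5 The consequence for DBSCAN

For fixed $d$, run DBSCAN on $X$, $Y$ and $n-2$ further independent series from $p$. Take $k=\lambda n\delta_n^Dv_D$, where $\delta_n\to0$ and $n\delta_n^D/\log n\to\infty$.

**Corollary 5.5.1.** *In either model, if the classes merge, then*
$$\lim_{d\to\infty}\ \sup_{\lambda>0}\ \limsup_{n\to\infty}\ \mathbb P(\text{DBSCAN puts }X\text{ and }Y\text{ in two different clusters})=0.$$

This does not contradict Hartigan consistency. DBSCAN finds the branches of the tree, but the branches contain almost none of the series.

# 6. Practical considerations for the choice of $d$

There can be a largest useful $d$, however large the sample. The simplest case shows where it lies.

**Remark 6.0.1.** *Take two equally likely Gaussian classes with covariance $\Sigma_d$, and put $b=|\mu_1-\mu_2|_d^2/4$. Let $w_d$ be the supremum of the probabilities of the disconnected level sets, or zero if there are none. Then*
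$$\mathbb P(\chi^2_D<b-2\log2)\le w_d\le2\,\mathbb P(\chi^2_D\le b+2\log2).$$

If $\mu_1-\mu_2\in\mathcal H$, then $b\le\|\mu_1-\mu_2\|^2_{\mathcal H}/4$. Once $sd$ passes this value, the clusters empty, and $w_d$ eventually decays faster than exponentially. When results are reported for several grids, they should therefore include the share of series in each cluster. A stable number of clusters can conceal that nearly every series has been labelled as noise.

# 7. Conclusion and Discussion

In the models studied here, refining the grid replaces the shape of the curves by their fine-scale behaviour. What survives is state-dependent volatility, or a difference of means that is rough relative to the noise.

We leave three matters open.

1. We do not determine the limit of $\mathrm{Sep}_d$ in the critical cases, where $\Delta^*\to2$ or $\mathcal E$ has an atom at $\beta^*_{cc'}$.
2. Corollary 5.5.1 lets $n$ grow before $d$. DBSCAN with a radius that stays fixed in the $L^2$ distance between curves has a different target, and is not covered.
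3. Integrated diffusions with state-dependent volatility would combine the two models. Their flattenings are not Markov chains, so our proof does not apply.

**Proofs**

**Lemma 5.1.1.** Part 1 follows from $p\ge\pi_cp_c$ and $\mathbb E[p(X)/p_c(X)]\le1$.

For part 2, let $B\ge1$. With probability at least $1-2/B$, we have $p(X)\le Bp_c(X)$ and $p(Y)\le Bp_{c'}(Y)$. On this event, suppose that $X$ and $Y$ lie in one $\lambda$-cluster $K$. Since $p\le\max_ip_i$, the closed sets $F_i=K\cap\{p_i\ge\lambda/B\}$ cover $K$. Also $X\in F_c$ and $Y\in F_{c'}$. As $K$ is connected, a chain of consecutively intersecting sets $F_i$ joins $F_c$ to $F_{c'}$. Hence $\Theta^*_{cc'}\le-\log(\lambda/B)$.

For part 3, suppose that the event in question occurs and $G\le B$. Then one of $p(X),p(Y)$ lies in $[\lambda,re^B\lambda]$. By part 1 and spreadness, this has probability $o(1)$, uniformly in $\lambda$. Finally, if $X$ and $Y$ lie in different $\lambda$-clusters, then the event occurs with $r=1$. ∎

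**Theorem 5.2.1.** Put $h=1/d$, and take $d$ large. We drop the class index when only one class is involved.

*Step 1: the cost of a time step.* We use two classical estimates for the continuous transition density $q_h$, valid for all $u,v$ and $h\le1$:
$$A^{-1}h^{-s/2}e^{-A\|v-u\|^2/h}\le q_h(u,v)\le Ah^{-s/2}e^{-\|v-u\|^2/(Ah)},\tag{1}$$
$$|q_h(u,v)-g_h(u,v)|\le Ah^{1/4-s/2}.\tag{2}$$
Here $g_h(u,\cdot)$ is the $N(u,ha(u))$ density.

Estimate (1) is due to Aronson (1968). It applies because a Lipschitz $a$ lets us write the generator in divergence form with bounded coefficients. Estimate (2) is the remainder bound in the parametrix expansion, with Hölder exponent $1/2$ (Friedman, 1964, Chapter 1). Freezing $a$ at $u$ rather than at $v$ changes $g_h$ by only $O(h^{1/2-s/2})$.

Put
$$\ell(u,v)=-\log\{(2\pi h)^{s/2}q_h(u,v)\},\qquad Q(u,v)=h^{-1}(v-u)^Ta(u)^{-1}(v-u).$$
Then (2) reads $|e^{-\ell}-e^{-V(u)-Q/2}|\le Ah^{1/4}$. As $V$ is bounded, for each fixed $B$,
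$$\ell(u,v)=V(u)+\tfrac12Q(u,v)+O(h^{1/4})\quad\text{uniformly over }\|v-u\|\le B\sqrt h.\tag{3}$$
Moreover, with $\eta=Ah^{1/4}$,
$$V(u)-\eta\le\ell(u,v)\le V(u)+\eta+A\|v-u\|^2/h\quad\text{for all }u,v.\tag{4}$$
The lower bound follows from (2). The upper bound follows from (3) when $\|v-u\|\le\sqrt h$, and from (1) otherwise.

By (1), the density $\nu_d$ of $f(h)$ is bounded above, and bounded away from zero on compact sets, uniformly in $d$. For $x=(x_1,\dots,x_d)$ we have $p_c(x)=N_de^{-H_c(x)}$, where $N_d=(2\pi h)^{-s(d-1)/2}$ and
$$H(x)=-\log\nu_d(x_1)+\sum_{j=2}^d\ell(x_{j-1},x_j).$$
By (4), $H_c(x)\ge\sum_{j=2}^dV_c(x_{j-1})-o(d)$, uniformly in $x$. Since $\max(H_c,H_{c'})\ge\theta H_c+(1-\theta)H_{c'}$ for all $\theta\in[0,1]$, we obtain
$$\Theta_{cc'}\ge-\log N_d+d\beta_{cc'}-o(d).\tag{5}$$

*Step 2: the cost of a random series.* Let $X_j=f(jh)$, and let $\mathcal F_j$ be the information up to time $jh$. Put
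$$w_j=W(jh)-W((j-1)h),\qquad\xi_j=\|w_j\|^2/h,\qquad\ell_j=\ell(X_{j-1},X_j).$$
The $\xi_j$ are independent $\chi^2_s$ variables. Bounded Lipschitz coefficients give
$$\mathbb E\big[\|X_j-X_{j-1}\|^4\mid\mathcal F_{j-1}\big]\le Ah^2,\qquad\mathbb E\big[\|X_j-X_{j-1}-\sigma(X_{j-1})w_j\|^2\mid\mathcal F_{j-1}\big]\le Ah^2.\tag{6}$$
Hence $\mathbb E[|Q(X_{j-1},X_j)-\xi_j|\mid\mathcal F_{j-1}]\le A\sqrt h$.

Apply (3) when $\|X_j-X_{j-1}\|\le B\sqrt h$. By (4) and (6), larger increments contribute at most $A/B^2$ to the expected error. Since $B$ is arbitrary, there is a deterministic sequence $\epsilon_d\to0$ with
$$\mathbb E\big[|\ell_j-V(X_{j-1})-\xi_j/2|\mid\mathcal F_{j-1}\big]\le\epsilon_d\quad\text{for all }j.\tag{7}$$
Summing over $j$ gives
$$H(X)/d\to\int_0^1V(f(t))\,dt+s/2\quad\text{in probability}.\tag{8}$$

For fixed $m$, (7) also shows that $H(X)$ equals $\frac12\sum_{j>d-m}\xi_j$, plus an $\mathcal F_{d-m}$-measurable variable, plus $o_P(1)$. The sum is $\chi^2_{ms}$ and is independent of $\mathcal F_{d-m}$. The maximum of its density tends to zero as $m\to\infty$. So the class is spread.

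*Step 3: sweeping a vector to a constant.* Call $x$ *$K$-tame* if
$$\max_j\|x_j\|\le K\quad\text{and}\quad\sum_j\|x_j-x_{j-1}\|^4\le K/d.$$
Suppose that $x$ is $K$-tame and $V(z)\le\inf V+\varepsilon'$. We claim that some path from $x$ to $(z,\dots,z)$ satisfies
$$H\le H(x)+\varepsilon'd+O(d^{3/4})\tag{9}$$
throughout, with a constant depending only on $K$, $z$ and the model.

Let $\tau$ decrease from $d$ to $-\sqrt d$, and put
$$x^\tau_j=(1-\theta_j)x_j+\theta_jz,\qquad\theta_j=\min\{1,(j-\tau)_+/\sqrt d\}.$$
The term involving $\nu_d$ changes by $O(1)$. The steps from $j-1$ to $j$ are of three kinds.

- If $\theta_j=0$, the cost is unchanged.
- If $\theta_{j-1}=1$, the cost is $\ell(z,z)$. By (4), this exceeds the original cost by at most $\varepsilon'+2\eta$.
- At most $\sqrt d+2$ steps remain. Each has $\|x^\tau_j-x^\tau_{j-1}\|\le\|x_j-x_{j-1}\|+(K+\|z\|)/\sqrt d$. By Cauchy–Schwarz and tameness, their squared lengths sum to $O(d^{-1/4})$. By (4), their total extra cost is $O(d^{3/4})$.

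As $d\eta=O(d^{3/4})$, this proves (9).

For $\varepsilon>0$, choose for each class a point $z_c$ with $V_c(z_c)\le\inf V_c+\varepsilon/32$. Call $(z_c,\dots,z_c)$ the *hub* of the class.

*Step 4: from a random series to its hub.* The loss in (9) is too large to apply it to $X$ directly. We first lower the cost by an amount of order $d$.

Let $\zeta_j=\ell_j-V(X_{j-1})+\eta$, which is non-negative by (4). The function $e^{-t}$ is 1-Lipschitz on $[0,\infty)$, so (7) gives
$$\mathbb E[e^{-\zeta_j}\mid\mathcal F_{j-1}]\le2^{-s/2}+o(1)\le e^{-1/4}.$$
Consider the following events, where $A$ in (b) is the constant of (4).

- (a) $\sum_{j>d-m}\zeta_j\ge m/8-B$ for all $1\le m<d$.
- (b) $A\|X_{d-m+1}-X_{d-m}\|^2/h\le m/32+B$ for all $1\le m<d$.
- (c) The oscillation of $V$ on the convex hull of $f([1-\varepsilon,1])$ is at most $1/64$.
- (d) $X$ is $K$-tame.

By Markov's inequality, (a) fails with probability at most $\sum_me^{m/8-B}e^{-m/4}\le8e^{-B}$. By (6), (b) fails with probability $O(\sum_m(B+m/32)^{-2})=O(1/B)$. Continuity of $f$ makes (c) likely for small $\varepsilon$. Together with (6), it makes (d) likely for large $K$. So, given $\alpha>0$, we can fix $B$ and $K$ such that all four events hold with probability at least $1-\alpha$, for all small $\varepsilon$ and large $d$.

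For $1\le m\le\varepsilon d$ and $y$ on the segment from $X_{d-m+1}$ to $X_{d-m}$, let $x(m,y)$ be $X$ with its last $m$ entries replaced by $y$. These vectors form a continuous path that starts at $X$. On the four events, (4) gives
$$\begin{aligned}
H(x(m,y))-H(X)&=\ell(X_{d-m},y)+(m-1)\ell(y,y)-\sum_{j>d-m}\ell_j\\
&\le A\|X_{d-m+1}-X_{d-m}\|^2/h+m\big(\tfrac1{64}+2\eta\big)-\sum_{j>d-m}\zeta_j\\
&\le2B-m/16.
\end{aligned}$$
The endpoint of the path is $K$-tame and has cost at most $H(X)+2B-\lfloor\varepsilon d\rfloor/16$. From there we apply (9) with $\varepsilon'=\varepsilon/32$. For large $d$, this joins $X$ to its hub with $H\le H(X)+2B$ throughout.

*Step 5: from hub to hub.* Take any classes $i,i'$, and apply the minimax theorem to the convex hull of $\{(V_i(z),V_{i'}(z)):z\in\mathbb R^s\}$. It gives finitely many points $y_l$ and probability weights $\omega_l$ with
$$\max\Big\{\sum_l\omega_lV_i(y_l),\ \sum_l\omega_lV_{i'}(y_l)\Big\}\le\beta_{ii'}+\varepsilon/2.$$
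Let $x$ stay at each $y_l$ for $\omega_ld+O(\sqrt d)$ steps, and move linearly from one point to the next in $\lceil\sqrt d\rceil$ steps. Then $x$ is tame, with a constant independent of $d$. By (4), both $H_i(x)$ and $H_{i'}(x)$ are at most $d(\beta_{ii'}+\varepsilon/2)+o(d)$.

Apply (9) once in each class. This joins the two hubs, through $x$, by a path on which $\min(H_i,H_{i'})\le d(\beta_{ii'}+\varepsilon)$.

*Step 6: conclusion.* Concatenate these paths along a chain attaining $\beta^*=\beta^*_{cc'}$, and use $p\ge\pi_ip_i$. With probability at least $1-2\alpha$,
$$\log(N_d/M)\le\max\{H_c(X),H_{c'}(Y),d(\beta^*+\varepsilon)\}+B',\tag{10}$$
where $B'$ depends on $\alpha$ but not on $\varepsilon$ or $d$.

By (8) and Lemma 5.1.1(1), $d^{-1}\log(N_d/\min\{p(X),p(Y)\})\to\mathcal E$ in probability. Combine this with (5), (10), Lemma 5.1.1(2) and $M\le\min\{p(X),p(Y)\}$. We get
$$d^{-1}\log(N_d/M)\to\max(\mathcal E,\beta^*)\quad\text{in probability}.$$
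Subtracting gives the limit of $G/d$. Taking $\lambda=N_de^{-d(\beta^*-\varepsilon)}$ and then $\varepsilon\to0$ gives the lower bound on $\mathrm{Sep}_d$.

On the event $\mathcal E>\beta^*+2\varepsilon$, one of the first two terms attains the maximum in (10), up to an event of vanishing probability. There, $G$ is at most $B'$ plus the tight error terms of Lemma 5.1.1(1). Therefore
$$\lim_{B\to\infty}\limsup_d\mathbb P(G>B)\le\mathbb P(\mathcal E\le\beta^*).$$
Lemma 5.1.1(3) completes the proof. ∎

**Corollary 5.2.1.** We have $V_i=s\log\bar\sigma_i$ and $\beta^*\le\beta$. Put $v=\max(\inf V_c,\inf V_{c'})$, so that $\mathcal E\ge v+s/2$. In case 1, $\beta_{cc'}=v$.

In case 2, both $V_c$ and $V_{c'}$ have oscillation at most some $\omega<s$. Bound the infimum in $\beta_{cc'}$ by the average of the values at a near-minimiser of $V_c$ and a near-minimiser of $V_{c'}$. This gives $\beta_{cc'}\le v+\omega/2<\mathcal E$.

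For sharpness, let $\phi(z)\in[1,r]$ be Lipschitz, equal to 1 when $z_1\le0$ and to $r$ when $z_1\ge1$. Take zero drifts, $\sigma_1=\phi I$ and $\sigma_2=(r/\phi)I$. Then $V_1+V_2=s\log r$, so $\beta^*_{12}=\beta_{12}\ge\frac s2\log r>\frac s2$.

If $f$ stays in $\{z_1\le0\}$ and $g$ stays in $\{z_1\ge1\}$, then $\mathcal E=s/2$. Gaussian starting distributions centred far inside these half-spaces give this event probability at least $1-\alpha$. ∎

**Theorem 5.3.1.** We use the following standard facts (Bogachev, 1998). Under $\gamma$, we have $Z=S_dv+Z^\perp$, where $v$ is the flattening of $Z$ and $Z^\perp$ is an independent centred Gaussian curve. The Cameron–Martin norm of $S_dv$ is $|v|_d$, so $\|S_dv\|_{\mathbb B}\le A|v|_d$. By Anderson's inequality, $\|Z^\perp\|_{\mathbb B}$ and $\|S_dv\|_{\mathbb B}$ are stochastically smaller than $\|Z\|_{\mathbb B}$. By Fernique's theorem, $\mathbb E\exp(A\|Z\|^\kappa_{\mathbb B})<\infty$ for every $A$. Every ball centred at zero has positive measure.

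*The class densities.* With $\varphi_d=\det(2\pi\Sigma_d)^{-1/2}$,
$$p_c(\mu_c+v)=\varphi_d\,e^{-|v|_d^2/2}\rho_{c,d}(v),\qquad\rho_{c,d}(v)=\mathbb E\rho_c(S_dv+Z^\perp).$$
This is continuous by dominated convergence. Put $\chi_d(v)=\mathbb E\chi(S_dv+Z^\perp)\le1$. Uniformly in $d$ and $v$,
$$\chi_d(v)e^{-A(1+\|S_dv\|_{\mathbb B}^\kappa)}\le\rho_{c,d}(v)\le\chi_d(v)e^{A(1+\|S_dv\|_{\mathbb B}^\kappa)}.\tag{11}$$
For $\chi\equiv1$, this follows from Jensen's inequality and the facts above. With the cutoff, it holds because $\psi_c$ is bounded on the support of $\chi$.

Anderson's inequality gives $\chi_d(tv)\ge\chi_d(v)$ for $0\le t\le1$. With the cutoff, it also gives
$$\chi_d(v)\ge(\varepsilon/R)\,\gamma(\|z\|_{\mathbb B}\le\varepsilon)>0\quad\text{whenever }\|S_dv\|_{\mathbb B}\le R-2\varepsilon.\tag{12}$$

*From a random series to its mean.* Write $X=\mu_c+v$. The measure $\rho_c\gamma$ does not depend on $d$ and is absolutely continuous with respect to $\gamma$. So events that are uniformly unlikely under $\gamma$ are uniformly unlikely in class $c$. It follows that $\|S_dv\|_{\mathbb B}=O_P(1)$ and $|v|_d^2=D+O_P(\sqrt D)$. Likewise, $|v|_d^2$ falls in any interval of fixed length with uniformly vanishing probability.

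Since $\rho_{c,d}$ is a likelihood ratio, $\mathbb P(\rho_{c,d}(v)\le t)\le t$ in class $c$. By (11), both $\log\rho_{c,d}(v)$ and $\log\chi_d(v)$ are therefore $O_P(1)$. Hence
$$\log p_c(X)=\log\varphi_d-|v|_d^2/2+O_P(1)=\log\varphi_d-D/2+o_P(D),\tag{13}$$
and the class is spread. By (11) and the monotonicity of $\chi_d$, we have $\log p_c\ge\log p_c(X)-O_P(1)$ on the whole segment from $X$ to $\mu_c$.

*From mean to mean.* Every point of the segment from $\mu_i$ to $\mu_j$ lies within Mahalanobis distance $\sqrt D\Delta_{ij}/2$ of the nearer end. Apply (11) and (12) to the class of that end. On the whole segment,
$$\log p\ge\log\varphi_d-D\Delta_{ij}^2/8-A\big(1+(D\Delta_{ij}^2)^{\kappa/2}\big).\tag{14}$$

Conversely, for each $\varepsilon\in(0,1)$, (11) gives $\log p_i(\mu_i+v)\le\log\varphi_d-(1-\varepsilon)|v|_d^2/2+A_\varepsilon$. Every point is at distance at least $\sqrt D\Delta_{ij}/2$ from one of the two means. Thus
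$$\Theta_{ij}\ge-\log\varphi_d+(1-\varepsilon)D\Delta_{ij}^2/8-A_\varepsilon.\tag{15}$$

*Conclusion.* Join $X$ to $Y$ through the means of a chain attaining $\Delta^*$. Then (13), (14), (15) and Lemma 5.1.1 give
$$\log(\varphi_d/M)=\tfrac D8\max(4,\Delta^{*2})+o_P\big(D(1+\Delta^{*2})\big).$$
With (13), this is the formula for $G$.

If $\limsup\Delta^*<2$, the bound (14) along the chain exceeds (13) by an amount of order $D$. Then $G=O_P(1)$, and Lemma 5.1.1(3) applies. If $\liminf\Delta^*>2$, the level $\varphi_de^{-(1+\varepsilon)D/2}$ separates $X$ from $Y$ with probability tending to one, for small $\varepsilon$. ∎

**Corollary 5.3.1.** Here $|v|_d^2=d\sigma^{-2}\sum_j\|v_j-v_{j-1}\|^2$, with $v_0=0$. For $v=\mu_1-\mu_2$, the steps without a jump contribute $O(1/d)$ to the sum. Hence $\Delta_{12}^2\to\sum_i\|J_i\|^2/(s\sigma^2)$. ∎

**Theorem 5.4.1.** Change coordinates to the second differences $w_j=v_j-2v_{j-1}+v_{j-2}$ for $1\le j\le d$, with $v_0=v_{-1}=0$. Let $k_j(t)=(h-|t-(j-1)h|)_+$, where $h=1/d$.

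Under $\gamma$, we have $w_j=\sigma\int_0^1k_j\,dW$. So $w$ has covariance $\sigma^2h^3\Gamma$, where $\Gamma$ is tridiagonal, with diagonal $(\frac13,\frac23,\dots,\frac23)$ and off-diagonal entries $\frac16$. By diagonal dominance and symmetry, $\Gamma^{-1}$ has norm at most 6 on $\ell^1$. Its Neumann series shows that the central entries converge to those of the doubly infinite inverse, which are $\sqrt3(\sqrt3-2)^{|i-j|}$.

For $\mu_2$ we have $w_j=Jk_j(\frac12)$. If $d$ is even, this vector has one non-zero entry, $Jh$. If $d$ is odd, it has two adjacent non-zero entries, both $Jh/2$. Since $J=2\sigma$,
$$\Delta_{12}^2\to4\sqrt3>4\quad(d\text{ even}),\qquad\Delta_{12}^2\to2(3-\sqrt3)<4\quad(d\text{ odd}).$$

Gaussian regression gives $(S_d\mu_2)''=h^{-3}\sum_j(\Gamma^{-1}w)_jk_j$. As $\int k_j\le h^2$ and $\sum_j|w_j|=Jh$, this function has $L^1$ norm at most $6J$. So $\|S_d\mu_2\|_{\mathbb B}\le6J<2R$, and Theorem 5.3.1 applies.

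The cutoff forces $|Z|,|Z'|\le R$. Hence the curves are bounded and Lipschitz, and $\chi_d$ has compact support. Because $\chi$ is Lipschitz and log-concave, $\chi_d$ is Lipschitz and, by Prékopa's theorem, log-concave. Each $p_c$ is a translate of a constant multiple of $\chi_d$ times a Gaussian density. ∎

**Theorem 5.4.2.** Let $u$ have the triangular density $w_0$ on $[\frac14,\frac34]$. For $j\ge1$, split this interval into $C_j$ intervals of equal probability. Choose a Lipschitz function $w_j$ with the same support, positive in the interior and equal to $w_0$ near both ends. On each of the $C_j$ intervals, let it rise and then fall, be below 1 at the endpoints, and be at least 1 on a fraction $1-\varepsilon/2$ of the probability.

Put $m_j=2^{j-1}$. Let $\xi_j\in[-1,1]^{m_j}$ be independent of each other and of $u$. Give $\xi_j$ a Lipschitz density $\phi_j$ that is non-increasing along rays from zero, with $\mathbb P(\phi_j(\xi_j)=\phi_j(0))\ge1-\varepsilon2^{-j-1}$. Set
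$$r_j(u)=a_j\{w_{j-1}(u)/w_j(u)\}^{1/m_j},$$
with the constant $a_j>0$ so small that $r_j\le4^{-j-1}$. Each $r_j$ is Lipschitz and bounded away from zero.

Let $e_{j,i}$ be the tent function of height 1 and half-width $2^{-j}$ centred at $(2i-1)2^{-j}$. Define
$$f=u+\sum_{j\ge1}\sum_{i=1}^{m_j}r_j(u)\,\xi_{j,i}\,e_{j,i}.$$
Then $|f-u|\le\frac1{12}$, and $f$ is $\frac14$-Lipschitz.

For $d=2^j$, the flattening is an invertible linear function of $(u,y_1,\dots,y_j)$, where $y_i=r_i(u)\xi_i$. The product $\prod_{i\le j}r_i^{-m_i}$ telescopes. So the density in these coordinates is a constant multiple of the Lipschitz function
$$w_j(u)\prod_{i\le j}\frac{\phi_i(y_i/r_i(u))}{\phi_i(0)}.$$
The product is at most 1, and does not decrease as $y$ is shrunk to zero. The components of the $\lambda$-level set of this function therefore correspond exactly to those of $\{w_j\ge\lambda\}$. There are at most $C_j$ of them, and exactly $C_j$ for $\lambda=1$.

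Independently of $u$, the product equals 1 with probability at least $1-\varepsilon/2$. Each component at level 1 thus has probability at least $(1-\varepsilon/2)^2/C_j$. ∎

**Corollary 5.5.1.** Fix $d$ and $\lambda$, and condition on $X,Y$. If either point has density below $\lambda/2$, then with probability tending to one it is not a core point.

If $M>2\lambda$, a polygonal path joins $X$ to $Y$ inside the open set $\{p>2\lambda\}$. Place $O(1/\delta_n)$ balls of radius $\delta_n/3$ along it, with centres at most $\delta_n/3$ apart, starting at $X$ and ending at $Y$. By Chernoff's bound and $n\delta_n^D/\log n\to\infty$, with probability tending to one every ball contains a sample point, and all these points are core points. Points in consecutive balls are linked, so $X$ and $Y$ share a cluster.

The upper limit in $n$ is therefore at most $\mathbb P(\min\{p(X),p(Y)\}\ge\lambda/2,\ M\le2\lambda)$. Now apply Lemma 5.1.1(3) with $r=4$. ∎

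**Remark 6.0.1.** On the segment between the means, $p\ge\frac12\varphi_de^{-b/2}$. Move any point straight to its Mahalanobis projection on this segment. Along the way, its distance to either mean never exceeds the initial one. So $L(\lambda)$ is connected for $\lambda\le\frac12\varphi_de^{-b/2}$.

For larger $\lambda$, the level set lies in the two balls $|x-\mu_c|_d^2\le b+2\log2$. By Anderson's inequality, each has probability at most $\mathbb P(\chi_D^2\le b+2\log2)$. This is the upper bound.

On the hyperplane bisecting the segment, $p\le\varphi_de^{-b/2}$. On the balls $|x-\mu_c|_d^2<b-2\log2$, the density exceeds this value. Letting $\lambda$ decrease to $\varphi_de^{-b/2}$ gives the lower bound. ∎

# References

Aronson, D. G. (1968) Non-negative solutions of linear parabolic equations. *Annali della Scuola Normale Superiore di Pisa* 22, 607–694.

Ayanbayev, B., Klebanov, I., Lie, H. C., Sullivan, T. J. (2022) Γ-convergence of Onsager–Machlup functionals: I. *Inverse Problems* 38, 025005.

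Bobkov, S. & Madiman, M. (2011) Concentration of the information in data with log-concave distributions. *Annals of Probability* 39, 1528–1543.

Bogachev, V. I. (1998) *Gaussian Measures*. American Mathematical Society.

Chaudhuri, K., Dasgupta, S., Kpotufe, S., von Luxburg, U. (2014) Consistent procedures for cluster tree estimation and pruning. *IEEE Transactions on Information Theory* 60, 7900–7912.

Ciollaro, M., Genovese, C. R., Wang, D. (2016) Nonparametric clustering of functional data using pseudo-densities. arXiv:1601.07872.

Dasgupta, S. (1999) Learning mixtures of Gaussians. *Proceedings of FOCS*, 634–644.

Delaigle, A. & Hall, P. (2010) Defining probability density for a distribution of random functions. *Annals of Statistics* 38, 1171–1193.

Dutra, D. A., Teixeira, B. O. S., Aguirre, L. A. (2014) Maximum a posteriori state path estimation: discretization limits and their interpretation. *Automatica* 50, 1360–1368.

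Eldridge, J., Belkin, M., Wang, Y. (2015) Beyond Hartigan consistency: merge distortion metric for hierarchical clustering. *Proceedings of COLT*.

Ester, M., Kriegel, H.-P., Sander, J., Xu, X. (1996) A density-based algorithm for discovering clusters in large spatial databases with noise. *Proceedings of KDD*, 226–231.

Friedman, A. (1964) *Partial Differential Equations of Parabolic Type*. Prentice-Hall.

Hartigan, J. A. (1981) Consistency of single linkage for high-density clusters. *Journal of the American Statistical Association* 76, 388–394.

Jiang, H. (2017) Density level set estimation on manifolds with DBSCAN. *Proceedings of ICML*.

Le Lan, C. & Dinh, L. (2021) Perfect density models cannot guarantee anomaly detection. *Entropy* 23, 1690.

Modica, L. (1987) The gradient theory of phase transitions and the minimal interface criterion. *Archive for Rational Mechanics and Analysis* 98, 123–142.

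Ray, S. & Lindsay, B. G. (2005) The topography of multivariate normal mixtures. *Annals of Statistics* 33, 2042–2065.

Sriperumbudur, B. & Steinwart, I. (2012) Consistency and rates for clustering with DBSCAN. *Proceedings of AISTATS*, 1090–1098.

Waltz, N. (2024) Time series clustering using DBSCAN. arXiv:2403.14798.

Wang, D., Lu, X., Rinaldo, A. (2019) DBSCAN: optimal rates for density-based cluster estimation. *Journal of Machine Learning Research* 20.
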